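\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\IP}{H^{\mathrm{IP}}}
\newcommand{\QP}{H^{\mathrm{QP}}}
\newcommand{\up}{e^{\uparrow}}

\title{Behind TreeSHAP-IQ:\\A Short Proof of the Edge Formula for\\Any-Order Shapley Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley interactions describe how groups of features jointly affect a prediction. Their definition has exponentially many terms, but for a decision tree the main theorem of TreeSHAP-IQ rewrites them as a sum over edges. Earlier derivations of such formulas pass through a rescaling identity for polynomials or through an integral of Banzhaf interactions. In this work, we give a short, self-contained proof for all interaction orders. When only one leaf has a nonzero prediction, the edge sum collapses to a single product. Multiplied out, this product is the definition of the interaction index on a suitable set of features, and a random ordering shows that the other features do not matter. The proof uses no integral and no binomial identity. The argument also extends to every cardinal interaction index.
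\end{abstract}

\section{Introduction}
Predictions of tree ensembles are commonly explained with the Shapley value (SV) \citep{Shapley}, which assigns one score to each feature. The Shapley interaction index (SII) \citep{GR} assigns a score to each group of features, and so detects effects that no single feature accounts for. TreeSHAP-IQ \citep{IQ} computes the SII of any order in one pass over a tree. It rests on Theorem~2 of that paper, which we call the \emph{edge formula}.

In this work, we look for the most direct reason why the edge formula holds. The polynomials in the formula have degrees that vary from edge to edge, whereas the SII is defined on a fixed set of features. The original proof moves the polynomials between these degrees. We leave each polynomial as it is and choose a set of features that fits its degree. On that set, the formula becomes the definition of the SII.

\paragraph{Related Work.}
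TreeSHAP \citep{Lundberg} computes the SV of a tree in polynomial time. \citet{Karczmarz} accelerated it by grouping leaves and padding paths with dummy features. Linear TreeSHAP \citep{Yu} introduced the summary polynomial, a scale invariant functional $\psi$, and the telescoping sum along a path. \citet{IQ} carried this framework over to interactions. Their proof uses three propositions of their own, together with the scale invariance of $\psi$.

A second line of work builds on the integral formula of \citet{Owen}. It was applied to trees by \citet{Li} and to product games by \citet{Mohammadi}. The simplest any-order derivation of an edge sum that we know is that of Quadrature-TreeSHAP \citep{Wettenstein}. It computes the weighted Banzhaf interaction of a leaf, proves that its integral is the SII, and then telescopes. Its edge terms involve rational functions in place of polynomial quotients. Leaf games have also been expanded in M\"obius coefficients \citep{Retry}.

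Our ingredients have precedents. The cancellation along a path is due to \citet{Yu}. That padding amounts to adding null players was used by \citet{Karczmarz} and stated for the factor $1+y$ by \citet{Li}, in both cases for single features. Random orderings go back to \citet{Shapley}; see \citet{Gutierrez} for interactions. Invariance under the removal of null players is classical for the SV \citep{Derks}. What we add is a way of combining these ideas that leaves only one product to multiply out. None of these works is used as a black box.

\paragraph{Contribution.}
\begin{enumerate}
\item \emph{Short proof} (Section~\ref{sec_foundation}): We prove the edge formula for every order, including repeated splits on a feature and divisions that leave a remainder.
\item \emph{General weights} (Section~\ref{sec_cii}): The same argument covers all cardinal interaction indices, without raising the degrees of the polynomials.
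\end{enumerate}

\section{Shapley Interactions of Local Predictions}
Fix a model with features $N=\{1,\dots,n\}$ and a point $x$ to be explained. For $U\subseteq N$, let $f(U)$ be the prediction at $x$ when only the features in $U$ are known. Throughout, $S\subseteq N$ is nonempty and $s:=|S|$. For $T\subseteq N\setminus S$ and $0\le k\le m$, put
\[
\delta_S(f,T):=\sum_{L\subseteq S}(-1)^{s-|L|}f(T\cup L),
\qquad
\omega_m(k):=\frac{1}{(m+1)\binom{m}{k}}=\omega_m(m-k).
\]

\begin{definition}[SII, \citealp{GR}]\label{def_sii}
For $S\subseteq M\subseteq N$, the SII of $S$ on the feature set $M$ is
\[
I_M(f,S):=\sum_{T\subseteq M\setminus S}\omega_{|M|-s}(|T|)\,\delta_S(f,T).
\]
The SII of the model is $I^{\mathrm{SII}}(f,S):=I_N(f,S)$.
\end{definition}

\subsection{Trees and Their Polynomials}
The SII is linear in $f$, so an ensemble is handled one tree at a time. The objects below are those of \citet{Yu} and \citet{IQ}.

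\paragraph{Notation.}
Each edge $e$ of the tree has a head $h(e)$, a weight $w_e\in(0,1)$, and a split condition on one feature, its \emph{label}. For a node $u$, let $P_u$ be the set of edges from the root to $u$, let $F_u$ be the set of their labels, and let $\mathcal L(u)$ be the set of leaves reachable from $u$. A leaf $v$ predicts $\mathcal V_v\in\mathbb R$. The edges with a label in $S$ form the set $E_S$. For $e\in E_S$, we write $\up$ for the closest edge of $E_S$ strictly above $e$, if there is one. For polynomials, $\lfloor A/H\rfloor$ is the quotient in division with remainder.

\paragraph{Extended Model.}
For a node $u$, a feature $j$ and a leaf $v$, let
\[
q_{j,u}:=\prod_{e\in P_u\text{ with label }j}\frac{\mathbf 1(x\text{ satisfies }e)}{w_e},
\qquad
R^v_\emptyset:=\mathcal V_v\prod_{e\in P_v}w_e .
\]
In particular, $q_{j,u}=1$ for $j\notin F_u$. The path dependent model is
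\[
f(U):=\sum_{v\text{ leaf}}R^v_\emptyset\prod_{j\in U}q_{j,v}.
\]

\paragraph{Polynomials.}
The edge formula is written in terms of three polynomials and two functionals.

\begin{definition}[Summary polynomial]\label{def_sp}
For a node $u$, let $d_u:=\max_{v\in\mathcal L(u)}|F_v|$ and
\[
G_u(y):=\sum_{v\in\mathcal L(u)}R^v_\emptyset\,(1+y)^{d_u-|F_v|}\prod_{j\in F_v}(q_{j,v}+y).
\]
For an edge $e$, let $d_e:=d_{h(e)}$.
\end{definition}

\begin{definition}[Interaction and quotient polynomials]
With $p_{j,e}:=q_{j,h(e)}$, let
\[
\IP_{S,e}(y):=\prod_{j\in S}(p_{j,e}-y),
\qquad
\QP_{S,e}(y):=\prod_{j\in S}(p_{j,e}+y).
\]
\end{definition}

\begin{definition}[Functionals]
The coefficient sum of a polynomial $A$ is $\kappa(A):=A(1)$. On polynomials of degree at most $m$, the linear functional $\psi_m$ is given by $\psi_m(y^k):=\omega_m(k)$. For $m<0$, its only argument is the zero polynomial, and $\psi_m(0)=0$.
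\end{definition}

\citet{IQ} omit the index of $\psi$ and take it to be the degree of the argument. We write it out, counting degrees before any cancellation of leading coefficients, as their proof implicitly does. The two readings agree when no leading coefficient vanishes. Section~\ref{sec_examples} shows that this way of counting is necessary in general.

\section{The Edge Formula: A Short Proof for Any Order}
We now state the results and explain the argument. Complete proofs are in Appendix~\ref{sec_proofs}.

\subsection{Foundation of the Edge Formula}\label{sec_foundation}
The number $\omega_m(|T|)$ is the probability that, when $m$ features and a marker are shuffled, exactly the features in $T$ precede the marker. Shuffling further features in does not change this probability. Hence features that the model ignores may be kept or dropped at will.

\begin{prop}\label{prop_null}
If $S\subseteq M\subseteq N$ and $f(U)=f(U\cap M)$ for all $U\subseteq N$, then $I_M(f,S)=I^{\mathrm{SII}}(f,S)$.
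\end{prop}

This is the only preparation that the main theorem needs.

\begin{theorem}[Edge formula; \citealp{IQ}, Theorem 2]\label{thm_main}
For every decision tree and every nonempty $S\subseteq N$,
\begin{equation}\label{eq_main}
\begin{split}
I^{\mathrm{SII}}(f,S)=\sum_{e\in E_S}\Bigg[\,
&\kappa(\IP_{S,e})\,\psi_{d_e-s}\left(\left\lfloor\frac{G_{h(e)}}{\QP_{S,e}}\right\rfloor\right)\\
&-\kappa(\IP_{S,\up})\,\psi_{d_{\up}-s}\left(\left\lfloor\frac{G_{h(e)}\,(1+y)^{d_{\up}-d_e}}{\QP_{S,\up}}\right\rfloor\right)\Bigg],
\end{split}
\end{equation}
where the second term is zero if $\up$ does not exist.
\end{theorem}

For $s=1$, this is the main theorem of Linear TreeSHAP.

The idea is as follows. Both sides are linear in the leaf predictions, so one nonzero leaf suffices. Then only the first term of one edge $a$ survives. Its numerator has $d_a$ linear factors, which we index by a set $M$ of $d_a$ features. Dividing by $\QP_{S,a}$ and multiplying by $\kappa(\IP_{S,a})$ replaces $y$ by $-1$ in the factors that belong to $S$. When the product is multiplied out, the powers of $-1$ are the signs in $\delta_S$, and $\psi$ turns the powers of $y$ into the weights in $I_M$.

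\paragraph{Complexity of the Proof.}
Table~\ref{tab_compare} lists the steps of the three any-order arguments. The two earlier ones first bring the SII of a leaf into an intermediate form, either $\psi$ of an unpadded polynomial or an integral. This form must then be matched with the padded term in \eqref{eq_main}. We expand the padded term itself, so there is no intermediate form to derive or to match. One expansion does the work of Propositions~2 and~3 of \citet{IQ}. Using linearity on both sides at the outset also removes the double sum over leaves and edges.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.12\textwidth}p{0.29\textwidth}p{0.29\textwidth}p{0.2\textwidth}@{}}
\toprule
 & \textbf{TreeSHAP-IQ} & \textbf{Quadrature-TreeSHAP} & \textbf{This work}\\
\midrule
Leaf & expand $\delta_S$; compare coefficients at degree $n$; expand $\IP$ & expand $\delta_S$; average over independently drawn features & multiply out one product\\[3pt]
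Weights & scale invariance of $\psi$ (cited) & integral formula for the SII & random ordering\\[3pt]
Matching with \eqref{eq_main} & scale invariance again & would also need an integral formula for $\psi$ & none\\[3pt]
Tree & telescope; exchange sums; reassemble each $G_{h(e)}$ & telescope; add up subtrees & telescope on one path\\
\bottomrule
\end{tabular}
\caption{Steps needed to reach the edge formula.}\label{tab_compare}
\end{table}

Proposition~\ref{prop_null} plays the role that scale invariance and the integral play elsewhere, and its proof involves no calculation. Its content cannot be avoided, because Theorem~\ref{thm_main} implies it. Indeed, take the complete binary tree with one level for each feature of $M$ and all weights $1/2$. Index each leaf by the set $A\subseteq M$ of levels at which its path agrees with $x$. For $U\subseteq M$, we get $f(U)=2^{|U|-|M|}\sum_{A\supseteq U}\mathcal V_A$. This system is triangular, so every set function on $M$ arises from such a tree. The right side of \eqref{eq_main} is the same whether the feature set is $M$ or $N$, and so $I_M(f,S)=I_N(f,S)$.

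\subsection{Extending the Proof to Cardinal Interaction Indices}\label{sec_cii}
A cardinal interaction index (CII) has the form $I^c(f,S):=\sum_{T\subseteq N\setminus S}c(|T|)\,\delta_S(f,T)$, where we allow arbitrary real weights $c(0),\dots,c(n-s)$. For $0\le k\le m\le n-s$, define linear functionals by
\[
\psi^c_m(y^{m-k}):=\sum_{l=0}^{n-s-m}\binom{n-s-m}{l}\,c(k+l),
\]
and let $\psi^c_m(0)=0$ for $m<0$.

\begin{corollary}\label{cor_cii}
Formula \eqref{eq_main} holds with $I^c$ and $\psi^c$ in place of $I^{\mathrm{SII}}$ and $\psi$. It also holds in this form if every $d_u$ in Definition~\ref{def_sp} is replaced by $n$.
\end{corollary}

The second statement is the extension described by \citet{IQ}, with the weight $c(k)$ attached to $y^{n-s-k}$. The first shows that padding to degree $n$ is not needed. For single features, \citet{Li} have extended Linear TreeSHAP to all probabilistic values.

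\section{Examples}\label{sec_examples}
Both examples can be checked by hand, and all their edge weights are $1/2$.

\paragraph{Inexact Quotients Cancel.}
Let $n=5$ and $S=\{1,2\}$. A leaf $v$ is reached by edges $e_1,\dots,e_4$ with labels $1,2,1,3$, of which $x$ satisfies exactly the first three. The sibling of $v$ splits on feature $4$, and there are no further splits. Let $v$ predict $16$ and all other leaves $0$. Then $G_{h(e_i)}=(4+y)(2+y)\,y\,(1+y)$ for $i\le3$.

At $e_1$, the factor $\kappa$ is zero. At $e_2$, division by $(2+y)^2$ leaves a remainder, and the first term is $\psi_2(y^2+3y-2)=1/6$. At $e_3$, this value is subtracted again and $\psi_2(3y^2+3y)=3/2$ is added. The total $3/2$ is the SII, since $\delta_S(f,T)=3\cdot\mathbf 1(3\notin T)$ and feature $3$ follows the marker with probability $1/2$.

\paragraph{Degrees Are Counted Before Cancellation.}
Let $n=2$ and $S=\{1\}$. The root splits on feature $1$ and sends $x$ to a node $u$; its other child is a leaf that predicts $0$. The node $u$ splits on feature $2$ into a leaf that contains $x$ and predicts $4$, and a leaf that predicts $-4$. Then $f(\emptyset)=f(\{1\})=0$, $f(\{2\})=2$ and $f(N)=4$, so the SII is $1$.

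Here $d_u=2$, but $G_u=2(2+y)$ has degree one, and the quotient is the constant $2$. Formula \eqref{eq_main} gives $\psi_1(2)=1$. Using the degree after cancellation would give the wrong value $\psi_0(2)=2$.

\section{Limitations}
Like the original theorem, our result concerns the path dependent model. It is an identity in exact arithmetic and does not improve the running time or the numerical stability of TreeSHAP-IQ. For those purposes, the integral representation has benefits that our proof does not provide \citep{Li,Wettenstein}.

\section{Conclusion and Future Work}
We derived the edge formula from a cancellation along one path, one use of the distributive law, and the fact that ignored features do not affect the SII. The proof uses only that the quotient is linear and is correct on multiples of the divisor. It may be worth asking which division rule with these two properties is the most stable numerically.

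\appendix
\section{Proofs}\label{sec_proofs}

\subsection{Proof of Proposition~\ref{prop_null}}
If $S\subseteq M\subseteq N$ and $f$ ignores the features outside $M$, then $I_M(f,S)=I^{\mathrm{SII}}(f,S)$.

\begin{proof}
Order $N\setminus S$ and a marker uniformly at random, and let $\mathbf T$ be the set of features before the marker. The induced order of $M\setminus S$ and the marker is also uniform. So the size of $\mathbf T\cap M$ is uniform on $\{0,\dots,|M|-s\}$, and sets of equal size are equally likely. That is, $\mathbf T\cap M$ equals a given $T\subseteq M\setminus S$ with probability $\omega_{|M|-s}(|T|)$. The same holds with $N$ in place of $M$, and therefore
\[
I_M(f,S)=\mathbb E\,\delta_S(f,\mathbf T\cap M)=\mathbb E\,\delta_S(f,\mathbf T)=I_N(f,S).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
Formula \eqref{eq_main} holds for every decision tree and every nonempty $S\subseteq N$.

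\begin{proof}
\emph{One leaf.} The leaf predictions enter \eqref{eq_main} only through $f$ and the $G_u$, and they do so linearly. Taking the quotient by a fixed polynomial is linear, as is each $\psi_m$. So both sides are linear in the predictions, and we may assume that $R^v_\emptyset=1$ for one leaf $v$ and that all other leaves predict zero. With $q_j:=q_{j,v}$,
\begin{equation}\label{eq_leaf}
f(U)=\prod_{j\in U}q_j,
\qquad
G_{h(e)}=(1+y)^{d_e-|F_v|}\prod_{j\in F_v}(q_j+y)\quad\text{for }e\in P_v .
\end{equation}
Edges outside $P_v$ have $G_{h(e)}=0$ and contribute nothing. If some $j\in S$ is not in $F_v$, both sides vanish: $q_j=1$ makes every $\delta_S(f,T)$ zero, and $p_{j,e}=1$ makes $\kappa(\IP_{S,e})$ zero for every $e\in P_v$. So let $S\subseteq F_v$.

\emph{One term.} By \eqref{eq_leaf}, the term subtracted at an edge $e\in P_v\cap E_S$ is the term added at $\up$. Hence only the term added at the last edge $a$ of $P_v\cap E_S$ remains. Since $a$ is last, $p_{j,a}=q_j$ for all $j\in S$.

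\emph{One product.} As $|F_v|\le d_a\le n$, there is a set $M$ of size $d_a$ with $F_v\subseteq M\subseteq N$. Since $q_j=1$ outside $F_v$, the model $f$ ignores the features outside $M$, and $G_{h(a)}=\prod_{j\in M}(q_j+y)$. Thus
\begin{equation}\label{eq_expand}
\kappa(\IP_{S,a})\left\lfloor\frac{G_{h(a)}}{\QP_{S,a}}\right\rfloor
=\prod_{j\in S}(q_j-1)\prod_{j\in M\setminus S}(q_j+y)
=\sum_{T\subseteq M\setminus S}\delta_S(f,T)\,y^{d_a-s-|T|},
\end{equation}
because choosing $q_j$ from exactly the factors in $L\subseteq S$ and $T\subseteq M\setminus S$ gives the monomial $(-1)^{s-|L|}f(T\cup L)\,y^{d_a-s-|T|}$. The functional $\psi_{d_a-s}$ replaces $y^{d_a-s-|T|}$ by $\omega_{d_a-s}(|T|)$. The result is the sum that defines $I_M(f,S)$, which equals $I^{\mathrm{SII}}(f,S)$ by Proposition~\ref{prop_null}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_cii}}
Formula \eqref{eq_main} holds for $I^c$ and $\psi^c$, both with the degrees of Definition~\ref{def_sp} and with all $d_u=n$.

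\begin{proof}
Up to and including \eqref{eq_expand}, the previous proof does not use the values of the weights, and it applies to both choices of degrees. Since $|N\setminus M|=n-d_a$, applying $\psi^c_{d_a-s}$ to \eqref{eq_expand} gives
\[
\sum_{T\subseteq M\setminus S}\ \sum_{Z\subseteq N\setminus M}c(|T|+|Z|)\,\delta_S(f,T).
\]
This is $I^c(f,S)$, because $\delta_S(f,T)=\delta_S(f,T\cup Z)$.
\end{proof}

\end{document}
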